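\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathbb U}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Frob}{\mathrm{F}}

\begin{document}

\title{Confidence Intervals and Optimal Rates for Canonical Directions\\ with Partially Paired Non-Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Canonical correlation analysis (CCA) is interpreted through the coefficients of its directions. We study estimation and confidence intervals for these coefficients without Gaussianity, sparsity or a low-rank model. The views have dimensions $p\ge q$, and there are $n$ pairs and $N_X$ unpaired observations of the larger view. We assume known bounds on the covariance spectrum and the leading eigengap, and bounded moments of linear projections. Suppose that $pq\le c_1n^2$ and $p\le c_1\max(n,N_X)$ for a small constant $c_1$. With four moments, we estimate any coefficient of the leading directions up to sign, and the leading canonical correlation, with mean squared error $O(1/n+p/n^2)$. This rate is minimax optimal for the correlation and for coefficients of the larger view, and over the same class uniform consistency is impossible when $pq\ge4n^2$. With eight moments, $p=o(n^2)$ and a nondegenerate variance, we obtain Wald intervals with asymptotically exact coverage. The results cover dimensions up to a small multiple of $n$ using pairs alone, and $p\gg n$ using unpaired data. The same argument gives root-$n$ inference for misspecified linear regression and precision matrices when the dimension is a small multiple of $n$.
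\end{abstract}

\section{Introduction}

Canonical correlation analysis summarizes the dependence between two views by a pair of linear scores \citep{Hotelling}. The weights in these scores are read as the contributions of individual variables, so one wants a confidence interval for each weight. In imaging and genomic studies the variables are numerous, their distribution is unknown, and many subjects are measured in only one view.

\citet{TranLi} recently showed that a zero weight can be tested with partially paired Gaussian data when the total dimension $d$ is $o(n)$. Their proof cancels the bias of sample CCA by a reflection, which needs both the Gaussian law and the null hypothesis. For the leading canonical correlation they require $d=o(n^{2/3})$. They leave open the construction of intervals for the weights in growing dimension.

We solve this problem under moment conditions and in a larger range of dimensions. Let $X\in\R^p$ and $Y\in\R^q$ with $q\le p$. We observe $n$ pairs, together with $N_X$ and $N_Y$ unpaired observations. The main obstacle is bias. When $d/n$ does not vanish, every order of the Taylor expansion contributes to it, and about $\log n$ orders must be removed. The usual variance bound for the unbiased correction of order $k$ has the form $k!\,(Cd/n)^{k-1}/n$, which is useless at $k\asymp\log n$. We show that four moments suffice to remove the factorial.

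\paragraph{Contributions.}
Our CCA results assume a well-conditioned covariance and a leading eigengap, with known bounds. The upper bounds also require $pq\le c_1n^2$ and $p\le c_1\max(n,N_X)$, where $c_1$ is a small constant.

First, under four moments, we attain error $n^{-1/2}+\sqrt p/n$ for any weight, up to sign, and for the leading correlation (Theorem~\ref{thm:risk}). Second, under eight moments and $p=o(n^2)$, we give a normal approximation and a variance estimator that accounts for all orders of the expansion. Coverage is asymptotically exact when the variance is nondegenerate (Theorem~\ref{thm:ci}). Third, neither the rate nor the order $pq\asymp n^2$ can be improved in general, even for Gaussian data with known marginals (Theorem~\ref{thm:lower}). For Gaussian data with $d=o(n)$, we also attain the augmented variance of Tran and Li at nonzero weights (Proposition~\ref{prop:linear}).

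\paragraph{Inference for CCA.}
Limit laws in fixed dimension are classical \citep{Anderson}. \citet{Kessler} develop a bootstrap, and \citet{Laha} debias sparse estimators. Work in proportional dimension describes sample correlations and angles in spiked models \citep{Bao,BG,Pu}, and \citet{Du} determine a sharp recovery threshold in a rank-one model. The scale $pq\asymp n^2$ is familiar from that literature. Our targets are individual weights, and we allow any number of nonzero canonical correlations and dependence of unspecified form.

\paragraph{Debiasing smooth functionals.}
Bias correction by higher-order U-statistics is developed by \citet{Robins} and \citet{Zhou}. \citet{KLN} treat Gaussian principal components with effective rank $o(n)$, and \citet{KL} treat general smooth functionals for $d\le n^\beta$, $\beta<1$. The closest result under moment conditions is that of \citet{CK}. They obtain asymptotic normality for regression coefficients and precision matrix entries when $d\log^2(en)=o(n)$, under fourth moment conditions. Given known bounds on the spectrum, Theorem~\ref{thm:regression} obtains asymptotic linearity for $d=o(n)$ and root-$n$ accuracy for $d\le c_1n$.

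\paragraph{Polynomial estimators.}
Several ingredients are borrowed. \citet{KV} estimate explained variance through unbiased estimates of a polynomial approximation to a matrix inverse. Self-avoiding walks of logarithmic length, evaluated by color coding \citep{AYZ}, are used by \citet{HS} and \citet{DHS} in models with independent noise entries. The unbiased variance estimator for U-statistics is studied by \citet{WL}. The new step is the bound on these walks for random vectors with arbitrarily dependent coordinates (Lemmas~\ref{lem:diagram} and~\ref{lem:variance}).

\section{Setup and background}

\subsection{Preliminaries}
Let $Z=(X^\top,Y^\top)^\top\in\R^d$, $d=p+q$, have mean zero and covariance $\Sigma$. We label the views so that $q\le p$. The paired sample and the two unpaired samples are independent, and each is i.i.d.\ from the law of $Z$ or the corresponding marginal. An unknown mean can be removed by differencing observations, which halves the sample sizes.

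Let $\lambda_1\ge\dots\ge\lambda_q$ be the singular values of $\Sigma_X^{-1/2}\Sigma_{XY}\Sigma_Y^{-1/2}$, with $\lambda_2=0$ if $q=1$. The leading directions $u,v$ satisfy $u^\top\Sigma_Xu=v^\top\Sigma_Yv=1$ and $u^\top\Sigma_{XY}v=\lambda_1$. Put $w=(u^\top,v^\top)^\top$, which is defined up to sign.

\begin{assumption}[CCA conditions with $s$ moments]\label{ass}
For a known constant $c\in(0,1)$ and a constant $K$,
\[
c\le\lambda_{\min}(\Sigma)\le\lambda_{\max}(\Sigma)\le c^{-1},\qquad
\lambda_1^2-\lambda_2^2\ge c,\qquad
\sup_{\|a\|=1}\E|a^\top Z|^s\le K^s .
\]
\end{assumption}

The first two conditions are those of \citet{TranLi}. The third, with $s=4$ or $s=8$, replaces Gaussianity. Our targets are $\lambda_1$ and $a^\top w$ for a given unit vector $a$. Coordinate vectors $a$ give the weights of either view. We write $C$ for constants that depend only on $(c,K)$, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

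\subsection{Unbiased estimation of polynomials with semi-paired data}\label{sec:U}
We assign each block of a symmetric matrix variable $S$ to a sample. In the \emph{paired design}, all blocks use the pairs and $n_X=n$. In the \emph{semi-paired design}, available when $N_X\ge n$, the block $S_X$ uses the $X$-only sample instead and $n_X=N_X$. Our dimension condition and target accuracy are
\begin{equation}\label{eq:dim}
pq\le c_1n^2,\qquad p\le c_1n_X,\qquad\qquad \sigma^2:=\frac1n+\frac p{n^2}.
\end{equation}
Throughout, $c_1>0$ is a sufficiently small constant depending only on $(c,K)$.

Given a monomial in the entries of $S$, replace each factor by the same entry of $ZZ^\top$ for an observation from its assigned sample. Average over all choices in which the observations are distinct. By linearity this defines a statistic $Uf$ with $\E\,Uf=f(\Sigma)$ for every polynomial $f$ of degree at most $n$. Hence
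\begin{equation}\label{eq:Gamma}
\widehat\Gamma(f,g)=Uf\cdot Ug-U(fg)
\end{equation}
is unbiased for $\Cov(Uf,Ug)$ whenever $fg$ has degree at most $n$.

Write $f(\Sigma+H)=\sum_kF_k(H)$ with $F_k$ homogeneous of degree $k$. Define $\U F_k$ in the same way as $Uf$, using $ZZ^\top-\Sigma$ in place of $ZZ^\top$. Expanding each factor around its mean gives
\begin{equation}\label{eq:hoeffding}
Uf=f(\Sigma)+\sum_{k\ge1}\U F_k .
\end{equation}
This is the Hoeffding decomposition, so its terms are orthogonal. The error of $Uf$ thus depends only on the derivatives of $f$ at the true $\Sigma$. No preliminary estimate of $\Sigma$ is needed, which matters when $p>n$.

\section{Methods}

\subsection{Resolvent estimator}
For $z\in\mathbb C$, let
\[
L_z(S)=\begin{pmatrix}zS_X&-S_{XY}\\-S_{YX}&zS_Y\end{pmatrix}.
\]
The residue of $L_z(\Sigma)^{-1}$ at $z=\lambda_1$ is $ww^\top/2$. We approximate it by a polynomial. Set
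\[
h=c/20,\qquad\mu=c^2/16,\qquad\kappa=\mu c^2h^2/2,\qquad m=\lceil4\kappa^{-1}\log(1/\sigma)\rceil .
\]
For $x$ in the grid $\mathcal G=\{0,h,2h,\dots\}\cap[0,2]$, let $\mathcal C_x$ be the positively oriented circle with diameter $[x,3]$. For $\nu\in\{0,1\}$, define
\begin{equation}\label{eq:Pi}
\Pi_x^{\nu}(S)=\frac1{\pi i}\oint_{\mathcal C_x}z^\nu\,\mu L_{\bar z}(S)\sum_{j=0}^{m-1}\{I-\mu L_z(S)L_{\bar z}(S)\}^j\,dz .
\end{equation}
This is a real symmetric matrix polynomial of degree less than $2m$. Let $\widehat\Pi_x^\nu=U\Pi_x^\nu$, taken entrywise, and let $\tau_x^\nu$ be the trace of its $Y$ block.

To select a contour, let $x_0$ be the largest grid point with $\tau_x^0\ge c/2$, or zero if there is none. Put $\widehat x=(x_0-2h)_+$. Our estimators of $|a^\top w|$ and $\lambda_1$ are
\begin{equation}\label{eq:point}
\widetilde\theta=\{(a^\top\widehat\Pi^0_{\widehat x}a)_+\}^{1/2},\qquad
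\widetilde\lambda=\tau^1_{\widehat x}/\max(\tau^0_{\widehat x},c/2),
\end{equation}
clipped to $[0,\sqrt{2/c}]$ and $[0,1]$, respectively.

\subsection{Variance estimator and confidence interval}
A signed interval needs an orientation. Reserve an independent pilot sample, for example half of each sample, and let $n,n_X,\sigma,m$ refer to the remaining main sample. From the pilot, with its own value of $m$, compute $\widehat x$ and a unit leading eigenvector of the $Y$ block of $\widehat\Pi^0_{\widehat x}$. Pad this vector with zeros to obtain $\widehat b\in\R^d$. We orient $w$ by $\widehat b^\top w\ge0$, so one sign is shared by all weights.

Let $f_2=\widehat b^\top\Pi^0_{\widehat x}\widehat b$, and choose $f_1$ and $\varphi$ according to the target $\theta$:
\[
\begin{array}{lll}
\theta=a^\top w:&f_1=a^\top\Pi^0_{\widehat x}\widehat b,&\varphi(y_1,y_2)=y_1/\sqrt{y_2},\\[2pt]
\theta=\lambda_1:&f_1=\widehat b^\top\Pi^1_{\widehat x}\widehat b,&\varphi(y_1,y_2)=y_1/y_2.
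\end{array}
\]
With $\widehat y=(Uf_1,Uf_2)$ computed from the main sample, set
\begin{equation}\label{eq:wald}
\widehat\theta=\varphi(\widehat y),\qquad
\widehat V=\Big\{\sum_{i,j=1}^2\partial_i\varphi(\widehat y)\,\partial_j\varphi(\widehat y)\,\widehat\Gamma(f_i,f_j)\Big\}_+ .
\end{equation}
Both are set to zero if $Uf_2\le0$.

\begin{algorithm}[ht]
\caption{Confidence interval for a canonical weight or for $\lambda_1$}
\begin{algorithmic}[1]
\Require Pilot and main samples, the constant $c$, a target, a level $\alpha$.
\State From the pilot, select $\widehat x$ and compute $\widehat b$.
\State From the main sample, compute $Uf_i$ and $U(f_if_j)$ for $i,j\in\{1,2\}$.
\State Form $\widehat\theta$ and $\widehat V$ by \eqref{eq:Gamma} and \eqref{eq:wald}.
\State \Return $\widehat\theta\pm z_{1-\alpha/2}\widehat V^{1/2}$.
\end{algorithmic}
\end{algorithm}

The U-statistics have order $O(\log n)$. Appendix~\ref{app:compute} approximates them, with negligible error, in randomized polynomial time. The exponent depends on $(c,K)$.

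\subsection{Theoretical analysis}

\begin{theorem}[Estimation with four moments]\label{thm:risk}
Suppose that Assumption~\ref{ass} holds with $s=4$ and that \eqref{eq:dim} holds. For every unit vector $a$,
\[
\E(\widetilde\theta-|a^\top w|)^2+\E(\widetilde\lambda-\lambda_1)^2\le C\Big(\frac1n+\frac p{n^2}\Big).
\]
\end{theorem}

Chebyshev's inequality turns this into finite-sample intervals of half-width $\sigma\sqrt{C/\alpha}$. To describe exact coverage, regard the target as a function of the covariance and write
\begin{equation}\label{eq:V}
\theta(\Sigma+H)=\theta+\sum_{k\ge1}\delta_k(H),\qquad V_n=\sum_{k=1}^{4m}\Var(\U\delta_k).
\end{equation}

\begin{theorem}[Confidence intervals with eight moments]\label{thm:ci}
Consider any sequence of distributions satisfying Assumption~\ref{ass} with $s=8$, and any sequence of targets $\theta=a^\top w$ or $\theta=\lambda_1$. Suppose that the pilot and main samples each satisfy \eqref{eq:dim} with $\sigma\to0$. Then
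\[
V_n\le C\sigma^2,\qquad\widehat V=V_n+o_p(\sigma^2).
\]
If $\liminf V_n/\sigma^2>0$, then
\[
(\widehat\theta-\theta)/\widehat V^{1/2}\rightsquigarrow N(0,1).
\]
Without this last condition, for any fixed $\eta>0$ the interval $\widehat\theta\pm z_{1-\alpha/2}(\widehat V+\eta\sigma^2)^{1/2}$ has asymptotic coverage at least $1-\alpha$.
\end{theorem}

Let $g(Z)=\delta_1(ZZ^\top-\Sigma)$ be the classical influence function. In the paired design, $\sigma^2\le2/n$ and $V_n\ge\Var\{g(Z)\}/n$. The variance condition then holds whenever $\Var\{g(Z)\}$ stays away from zero. When $d\asymp n$, the higher terms of \eqref{eq:V} can be of the same order as the first, and $\widehat V$ includes them.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $c\le1/16$, $K\ge2$ and $p\ge2$, and let $N_X,N_Y$ be arbitrary. Let $\theta$ be $\lambda_1$ or the absolute value of a coordinate of $u$. There is an absolute constant $c_2>0$ such that
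\[
\inf_T\sup\E(T-\theta)^2\ge
\begin{cases}
c_2\min(1,\sigma^2)&\text{for all }p\ge q,\\
c_2&\text{if }pq\ge4n^2.
\end{cases}
\]
The supremum is over Gaussian laws that satisfy Assumption~\ref{ass} with $s=8$ and have $\Sigma_X=I$ and $\Sigma_Y=I$.
\end{theorem}

\subsection{What do unpaired observations contribute?}
Unpaired data play two roles. The first is to extend the range of dimensions. Root-$n$ accuracy requires $p=O(n)$ by Theorem~\ref{thm:lower}, and pairs alone achieve it for $p\le c_1n$. Beyond that range, of order $p$ unpaired observations of $X$ give the same minimax rate as exact knowledge of both marginals, provided that $pq\le c_1n^2$.

Some requirement on $N_X$ is unavoidable. For $q=1$, \citet{VG} show that $\lambda_1^2$ cannot be estimated consistently when $p$ is polynomially larger than the sample size and $\Sigma_X$ is unknown, with a sufficiently large fixed bound on its condition number. This applies even if all $n+N_X$ observations are paired. We do not prove that the order $p\asymp n+N_X$ is sharp.

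The second role is to reduce the first-order variance. For a coordinate target, \citet{TranLi} give matrices $B_X(\Sigma),B_Y(\Sigma)$ whose quadratic forms are the optimal augmentations under Gaussianity. Let $\Delta_X,\Delta_Y$ be the pooled minus the paired marginal sample covariances, computed without the pilot.

\begin{proposition}[Linear expansion]\label{prop:linear}
Suppose that Assumption~\ref{ass} holds with $s=4$ and that $d=o(n)$. Use the paired design, with a pilot of size $n_0$ such that $d=o(n_0)$ and $n_0=o(n)$. Then
\[
\widehat\theta-\theta=\frac1n\sum_{i=1}^ng(Z_i)+O_p\Big(\frac{\sqrt{d+\sqrt n}}n\Big).
\]
Suppose further that $Z$ is Gaussian and that $\theta$ is a coordinate of $w$. Let $\widehat B_X,\widehat B_Y$ be evaluated at the pilot sample covariance and oriented by $\widehat b$. For any $N_X,N_Y$,
\[
\widehat\theta+\sum_{W=X,Y}\tr(\widehat B_W\Delta_W)-\theta
=\frac1n\sum_{i=1}^ng(Z_i)+\sum_{W=X,Y}\tr\{B_W(\Sigma)\Delta_W\}+o_p(n^{-1/2}).
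\]
\end{proposition}

The leading term on the right is the optimally augmented average that Tran and Li obtain under the null. Here it is obtained for every value of the weight.

\subsection{Regression coefficients and precision matrices}
The method is simpler when no eigenvector is involved. Let $Q(S)=c\sum_{j<m}(I-cS)^j$, and let $a,b$ be unit vectors of the appropriate sizes. For $\theta=a^\top\Sigma^{-1}b$, take $f=a^\top Q(S)b$. For the regression contrast $\theta=a^\top\Sigma_X^{-1}\Sigma_{XY}b$, take $f=a^\top Q(S_X)S_{XY}b$. No linear model is assumed. Define $g$ and $V_n$ from $\theta$ as before.

\begin{theorem}[Linear projection parameters]\label{thm:regression}
Suppose that $d\le c_1n$ and that Assumption~\ref{ass} holds with $s=4$, without the eigengap condition. In the paired design,
\[
\E\Big\{Uf-\theta-\frac1n\sum_{i=1}^ng(Z_i)\Big\}^2\le C\,\frac{d+\sqrt n}{n^2},\qquad\E(Uf-\theta)^2\le\frac Cn .
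\]
If $s=8$, $n\to\infty$ and $\liminf nV_n>0$, then $(Uf-\theta)/\widehat\Gamma(f,f)_+^{1/2}\rightsquigarrow N(0,1)$.
\end{theorem}

\section{Discussion}
Under Assumption~\ref{ass} and \eqref{eq:dim}, four moments give the same minimax rate for canonical weights as a Gaussian model with known marginals. Eight moments give Wald intervals throughout this range, provided that $\sigma\to0$ and the variance is nondegenerate.

The results are theoretical. The constant $c_1$ is small and has not been optimized, the construction uses $c$, and we report no numerical experiments. It remains open to find the largest admissible $c_1$, to decide whether eight moments are needed for exact coverage, and to determine the rate when $n+N_X\ll p$.

\appendix
\section{Technical lemmas and derivations}
We assume \eqref{eq:dim} throughout Appendices A and B. Define
\[
D_X=\max(p,\sigma^{-1}),\qquad D_Y=\max(q,\sigma^{-1}),\qquad
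\varepsilon=\max\Big(\frac{D_X}{n_X},\frac{\sqrt{D_XD_Y}}n\Big).
\]
Since $q\le\sqrt{c_1}\,n$ and $\sigma^{-1}\le\sqrt n$, we have
\begin{equation}\label{eq:small}
\sigma^2\le q\sigma^2\le\sqrt{c_1}+c_1,\quad
\frac{D_XD_Y}{n^2}\le c_1+2\sigma+\frac1n,\quad
\frac{D_X}{n_X}\le c_1+\sigma,\quad
\frac{D_X}{n^2}\le\frac{p+\sqrt n}{n^2}\le\sigma^2 .
\end{equation}
Thus $\sigma$, $q\sigma^2$ and $\varepsilon$ can be made as small as we wish by the choice of $c_1$. In particular, we may assume that $8m\le n$ and $2(4m)^2\sigma^{1/8}\le1/2$.

\subsection{Expansion in words}
A \emph{word} of length $k\ge0$ is a function $R_0H_1R_1\cdots H_kR_k$ of a symmetric matrix $H$. Each \emph{letter} $H_i$ is one of the four blocks of $H$, and the $R_i$ are fixed complex matrices with $\|R_i\|_\op\le1$. A word is scalar if $R_0$ is a row and $R_k$ is a column.

For a homogeneous matrix polynomial $F_k$, let $|F_k|$ be the infimum of $\sum_j|\gamma_j|$ over all representations $F_k=\sum_j\gamma_jW_j$ by words of length $k$. This is a norm on a finite-dimensional space. For a power series $F=\sum_kF_k$, put
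\[
\|F\|_{(r)}=\sum_{k\ge0}r^k|F_k| .
\]
This norm is complete, submultiplicative and invariant under transposition. It dominates $\|F(H)\|_\op$ for $\|H\|_\op\le r$.

Call $x\in\mathcal G$ \emph{separating} if $\lambda_2+h\le x\le\lambda_1-h$, and \emph{outer} if $x\ge\lambda_1+h$. Separating points exist because $\lambda_1-\lambda_2\ge c/2=10h$. Write $w(H)$, $v(H)$ and $\lambda_1(H)$ for the canonical quantities of $\Sigma+H$, on the branch with $w(0)=w$.

\begin{lemma}[Word expansion]\label{lem:expansion}
There is $r\in(0,1)$, depending only on $c$, such that $\|w(\cdot)\|_{(r)}+\|\lambda_1(\cdot)\|_{(r)}\le C$. If $x$ is separating or outer, then
\[
\Pi_x^\nu(\Sigma+H)=\mathbf1\{x<\lambda_1\}\,\lambda_1(H)^\nu w(H)w(H)^\top+E(H),\qquad\|E\|_{(r)}\le C\sigma^4 .
\]
\end{lemma}

\begin{proof}
Let $B=\operatorname{diag}(\Sigma_X,\Sigma_Y)$. Then $L_z(\Sigma)=B^{1/2}(z-A)B^{1/2}$, where $A$ is symmetric with eigenvalues $\pm\lambda_\ell$ and possibly $0$. Its leading unit eigenvector is $B^{1/2}w/\sqrt2$.

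On $\mathcal C_x$, the singular values of $L_z(\Sigma)$ lie in $[ch,4/c]$. Since $L_{\bar z}(\Sigma)=L_z(\Sigma)^*$, it follows that $\|I-\mu L_z(\Sigma)L_{\bar z}(\Sigma)\|_\op\le1-2\kappa$. Also $L_z(\Sigma+H)=L_z(\Sigma)+L_z(H)$ with $\|L_z(H)\|_{(r)}\le8r$. Put $T_z=I-\mu L_z(\Sigma+H)L_{\bar z}(\Sigma+H)$. For small $r$, submultiplicativity and the Neumann series give
\[
\|T_z\|_{(r)}\le1-\kappa,\qquad\|L_z(\Sigma+H)^{-1}-L_z(\Sigma)^{-1}\|_{(r)}\le Cr .
\]

The integrand in \eqref{eq:Pi} equals $z^\nu L_z(\Sigma+H)^{-1}(I-T_z^m)$. The part containing $T_z^m$ defines $E$, and $(1-\kappa)^m\le\sigma^4$. For small real $H$, the residue theorem identifies the other part as
\[
P^\nu(H)=\mathbf1\{x<\lambda_1\}\,\lambda_1(H)^\nu w(H)w(H)^\top .
\]
The identity therefore holds for power series.

Finally, take a separating $x$. Then $\|P^\nu-P^\nu(0)\|_{(r)}\le Cr$, and
\[
w(H)=\frac{P^0(H)w}{\{w^\top P^0(H)w\}^{1/2}},\qquad\lambda_1(H)=\frac{w^\top P^1(H)w}{w^\top P^0(H)w}.
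\]
The constant term of $w^\top P^0w$ is $\|w\|^4\ge4c^2$. After decreasing $r$, the binomial series for its negative powers converge with bounded norm.
\end{proof}

\subsection{Moment diagrams}
A \emph{diagram} consists of scalar words of positive length and a partition of their letters into \emph{nodes}. The letters in a node must come from different words and use the same sample. Give each node its own independent observation, and replace each letter by the corresponding block of $ZZ^\top-\Sigma$. The \emph{value} of the diagram is the expected product of its words.

Consecutive letters of a word define an edge between their nodes. An edge is \emph{single} if no other edge joins the same two nodes. Each letter has a row index and a column index. An index is \emph{free} if it faces another letter of its word. The \emph{size} $D$ of an index is $D_X$ or $D_Y$, according to its view.

\begin{lemma}[Diagram bound]\label{lem:diagram}
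Suppose that a diagram has $k$ letters, at most $s/2$ in each node, and contains $j$ single edges with no endpoints in common. Its value is at most
\[
\sigma^{j/4}(2K^2)^k\prod_{\text{free indices}}D^{1/4}
\]
in absolute value.
\end{lemma}

\begin{proof}
A node with $\ell$ letters carries a tensor of order $2\ell$, the expected tensor product of its $\ell$ centered blocks. We claim that, after any set of its indices is contracted with complex vectors of norm at most one, the Frobenius norm is at most
\begin{equation}\label{eq:tensor}
(2K^2)^\ell\prod_{\text{remaining indices}}D^{1/4}.
\end{equation}
Expand the centered blocks into $2^\ell$ terms, representing each occurrence of $\Sigma$ by an independent copy of $Z$. Up to sign, each term is $\E(\xi_1\otimes\dots\otimes\xi_{2\ell})$, where every $\xi_i$ is distributed as $X$ or $Y$. Let $(\xi_i')$ be an independent copy of this family. After contraction with vectors $a_i$, the squared Frobenius norm is
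\[
\E\prod_{i\text{ contracted}}(a_i^\top\xi_i)\overline{(a_i^\top\xi_i')}\prod_{i\text{ remaining}}\xi_i^\top\xi_i' .
\]
By independence, a contracted factor has $L^{2\ell}$ norm at most $K^2$. By conditioning on $\xi_i'$ and then applying Minkowski's inequality to $\|\xi_i'\|^2$, a remaining factor has $L^{2\ell}$ norm at most $K^2\sqrt D$. H\"older's inequality with $2\ell$ factors proves \eqref{eq:tensor}.

Now contract all indices that are not free with the end vectors of their words. View a node tensor as a matrix from one free index to all its other free indices. By \eqref{eq:tensor}, applied with one more contraction, its operator norm is at most $D^{-1/4}\le\sigma^{1/4}$ times its Frobenius bound. Merge the endpoints of each of the $j$ single edges, using $\|MRM'\|_\Frob\le\|M\|_\op\|M'\|_\Frob$ for $\|R\|_\op\le1$. Each merger gains a factor $\sigma^{1/4}$, and it creates no loop because the edge is single.

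Merge the remaining tensors two at a time, always contracting all edges between them. No loops arise. The connecting matrices do not increase Frobenius norms, and the Frobenius norm is submultiplicative under each merger. This gives the bound.
\end{proof}

\subsection{Variance without the factorial}

\begin{lemma}[Variance bound]\label{lem:variance}
Suppose that $s=4$. For scalar homogeneous polynomials of positive degree,
\begin{align}
\|\U F_k\|_2&\le C\sigma(r/2)^k|F_k|,&&k\le4m,\label{eq:one}\\
\|\U(F_kG_l)\|_2&\le C\sigma^2(r/2)^{k+l}|F_k||G_l|,&&k+l\le4m.\label{eq:two}
\end{align}
For $k\ge2$, the factor $\sigma$ in \eqref{eq:one} may be replaced by $\sqrt{D_X}/n$.
\end{lemma}

\begin{proof}
Give a letter that uses a sample of size $n'$ the weight $\omega=(n')^{-1/2}\prod D^{1/4}$, where the product is over its free indices. With two, one or no free indices, $\omega^2$ is at most $\varepsilon$, $\sqrt{D_X}/n$ or $1/n$, respectively. The weights of a word of length $k$ therefore satisfy
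\begin{equation}\label{eq:weights}
\prod\omega\le n^{-1/2}\quad(k=1),\qquad
\prod\omega\le\frac{\sqrt{D_X}}n\,\varepsilon^{(k-2)/2}\quad(k\ge2).
\end{equation}

Let $W$ be a scalar word or a product of two scalar words, with letters numbered consecutively $1,\dots,k$, where $k\le4m$. Let $M$ be the number of tuples averaged in $\U W$. Since $k\le n/2$, we have $M\ge2^{-k}\prod n'$, the product being over letters. In $\E|\U W|^2$, two tuples contribute only if they contain the same observations, because every letter is centered. Hence
\[
\E|\U W|^2=M^{-1}\sum_\pi\operatorname{val}(\pi).
\]
Here $\pi$ ranges over the permutations that respect the samples. Its diagram places letter $i$ of $\overline W$ in a node with letter $\pi(i)$ of $W$.

Call an edge $\{i,i+1\}$ of $\overline W$ a \emph{break} if $\{\pi(i),\pi(i+1)\}$ is not an edge of $W$. Every break is a single edge. If there are $t$ breaks, then at least $t/2$ of them have $i$ of the same parity, and these have no endpoints in common. Lemma~\ref{lem:diagram} thus supplies a factor $\sigma^{t/8}$.

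Cut $1,\dots,k$ at the breaks and at the junction of the two words, if there is one. On each of the at most $t+2$ pieces, $\pi$ is injective and moves by steps $\pm1$. It is therefore determined there by a starting value and a direction. So at most $\binom kt(2k)^{t+2}\le4k^2(2k^2)^t$ permutations have $t$ breaks, and
\[
\E|\U W|^2\le(8K^4)^k\Big(\prod\omega^2\Big)\,4k^2\sum_{t\ge0}(2k^2\sigma^{1/8})^t\le8k^2(8K^4)^k\prod\omega^2 .
\]
Thus $\|\U W\|_2\le C_*^k\prod\omega$, with $C_*$ depending only on $K$. Choose $c_1$ so that $C_*\sqrt\varepsilon\le r/2$, and apply \eqref{eq:weights} to each word. The triangle inequality over word representations completes the proof.
\end{proof}

For a scalar series, set $\U F=F_0+\sum_{k=1}^{4m}\U F_k$. By \eqref{eq:hoeffding}, this equals $Uf$ when $F(H)=f(\Sigma+H)$ and $\deg f\le4m$. Let $F^J=\sum_{k\le J}F_k$. If $F_0=G_0=0$, the lemma gives, for every $J\ge0$,
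\begin{equation}\label{eq:tails}
\begin{aligned}
\|\U(F-F^J)\|_2&\le C2^{-J}\sigma\|F\|_{(r)},\\
\|\U(FG-F^JG^J)\|_2&\le C2^{-J}\sigma^2\|F\|_{(r)}\|G\|_{(r)}.
\end{aligned}
\end{equation}
The case $J=0$ bounds $\U F$ and $\U(FG)$ themselves.

\subsection{Product formula and normal approximation}
We use the following case of \citet[Theorem~1.7]{DP}. Consider finitely many degenerate U-statistics of distinct fixed orders in independent variables, not necessarily symmetric, each with variance one. Suppose that each fourth moment tends to $3$. Suppose also that, for each statistic, the total variance of the Hoeffding components containing any one variable tends to zero, uniformly over the variables. Then the statistics converge jointly to independent standard normals.

\begin{lemma}[Product formula and CLT]\label{lem:clt}
Suppose that $s=8$ and $\sigma\to0$. Let $F,G$ be real scalar series with $F_0=G_0=0$ and bounded norms $\|\cdot\|_{(r)}$. Put
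\[
\mathcal R(F,G)=\U F\cdot\U G-\U(FG)-\Cov(\U F,\U G).
\]
\begin{enumerate}
\item[(a)] For fixed $J$, $\|\mathcal R(F^J,G^J)\|_2=o(\sigma^2)$, uniformly in $F$ and $G$.
\item[(b)] $\E|\mathcal R(F,G)|=o(\sigma^2)$.
\item[(c)] Every subsequence has a further subsequence along which $\sigma^{-2}\Var(\U F)\to\gamma^2$ and $\sigma^{-1}\U F\rightsquigarrow N(0,\gamma^2)$, for some $\gamma\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take four scalar words with lengths between $1$ and $J$, and divide them into groups of one or two. Apply $\U$ to the product within each group, and multiply the results. The expectation is a sum over a bounded number of diagrams, according to which observations coincide. In these diagrams every node has two, three or four letters, all from different groups.

The coefficient of a diagram is $\{1+O(1/n)\}\prod_{\text{nodes}}(n')^{1-\ell}$, where $\ell$ is the number of letters in the node and $n'$ is the size of its sample. By Lemma~\ref{lem:diagram} and \eqref{eq:weights}, its contribution is
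\[
O\Big(\sigma^4\prod_{\text{nodes}}(n')^{1-\ell/2}\Big),
\]
with a further factor $\sigma^{1/4}$ if it has a single edge. The contribution is therefore $o(\sigma^4)$ unless every node has two letters and no edge is single.

In the remaining case, suppose that a node holds letters of the words $W$ and $W'$. An edge of $W$ leaving this node has a parallel edge, which can only belong to $W'$. So the next node also holds $W$ and $W'$. Continuing along both words shows that they are matched entirely with each other.

It follows that, up to $o(\sigma^4)$, the expectation is a sum over those pairings of the four words that pair no two words of one group. Each pairing contributes the product of its two second moments $\E(\U W\cdot\U W')$. The error is uniform over words, so the formula extends by multilinearity to homogeneous polynomials of bounded norm.

Let $A=\U F_k$, $B=\U G_l$ and $N=\U(F_kG_l)$. Put $\rho=\E AB$ and $\beta=\E A^2\,\E B^2$. Up to $o(\sigma^4)$, the formula gives
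\[
\E A^2B^2=\beta+2\rho^2,\qquad\E ABN=\E N^2=\beta+\rho^2 .
\]
Since $\E N=0$, we obtain $\E(AB-N-\rho)^2=o(\sigma^4)$. Summing over $k,l\le J$ proves (a). By \eqref{eq:tails} and Cauchy--Schwarz, $\E|\mathcal R(F,G)-\mathcal R(F^J,G^J)|=O(2^{-J}\sigma^2)$, which proves (b).

For (c), pass to a subsequence along which $\sigma^{-2}\Var(\U F_k)\to\gamma_k^2$ for every $k$. The pairing formula gives $\E(\U F_k)^4=3\{\Var(\U F_k)\}^2+o(\sigma^4)$. By symmetry within each sample, the components containing a given observation carry at most a fraction $k/n$ of $\Var(\U F_k)$. The quoted theorem therefore applies to any finite set of orders with $\gamma_k>0$, and orders with $\gamma_k=0$ are negligible. The tail bound \eqref{eq:tails} gives (c) with $\gamma^2=\sum_k\gamma_k^2$.
\end{proof}

\section{Inference for leading canonical directions}

\subsection{Proof of Theorem~\ref{thm:risk}}
Let $x$ be separating or outer. By Lemma~\ref{lem:expansion}, the trace of the $Y$ block of $\Pi_x^\nu(\Sigma+H)$ is
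\[
\mathbf1\{x<\lambda_1\}\,\lambda_1(H)^\nu\,v(H)^\top v(H)
\]
plus a series of norm at most $Cq\sigma^4\le C\sigma^2$. The displayed series has bounded norm, so \eqref{eq:tails} gives
\begin{equation}\label{eq:trace}
\big\|\tau_x^\nu-\mathbf1\{x<\lambda_1\}\lambda_1^\nu\|v\|^2\big\|_2\le C\sigma .
\end{equation}
We have $\|v\|^2\ge c$, and $\mathcal G$ has bounded size. Hence, with probability at least $1-C\sigma^2$, every separating point has $\tau_x^0\ge c/2$ and no outer point does. On this event $x_0\in(\lambda_1-2h,\lambda_1+h)$. Thus $\widehat x\in(\lambda_1-4h,\lambda_1-h)$, and $\widehat x$ is separating. The estimators are bounded, so it suffices to bound their errors at each fixed separating $x$ and sum over the grid.

The bound for $\widetilde\lambda$ follows from \eqref{eq:trace}, since its denominator is at least $c/2$. For the weight, put $\theta=a^\top w$ and $\delta(H)=a^\top\{w(H)-w\}$. Then
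\[
\zeta:=a^\top\widehat\Pi_x^0a-\theta^2=2\theta\,\U\delta+\U(\delta^2)+\U(a^\top Ea),
\]
so $\|\zeta\|_2\le C(\sigma|\theta|+\sigma^2)$ by \eqref{eq:tails}. The squared error of $\widetilde\theta$ is at most $\min(|\zeta|,\zeta^2/\theta^2)$. Use the first bound when $|\theta|\le\sigma$ and the second otherwise. In both cases the expectation is at most $C\sigma^2$. \qed

\subsection{The orientation}

\begin{lemma}\label{lem:anchor}
Suppose that the pilot satisfies \eqref{eq:dim} with $\sigma\to0$. If $s=8$, or if $s=4$ and $q\sigma^2\to0$, then $\Pr\{(\widehat b^\top w)^2\ge c/2\}\to1$.
\end{lemma}

\begin{proof}
All quantities in this proof refer to the pilot. As above, we may fix a separating $x$. Let $\Xi$ be the $Y$ block of $\widehat\Pi_x^0$ minus $vv^\top$. The variational characterization of $\widehat b$ gives $(\widehat b^\top w)^2\ge\|v\|^2-2\|\Xi\|_\op$. It therefore suffices to show that $\Pr(\|\Xi\|_\op>c/4)\to0$.

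Put $\phi(H)=v(H)-v$. Up to an error of Frobenius norm $O_p(q\sigma^4)$,
\begin{equation}\label{eq:Xi}
\Xi=v(\U\phi)^\top+(\U\phi)v^\top+\U(\phi\phi^\top).
\end{equation}
By \eqref{eq:tails}, applied entrywise, the right side has expected squared Frobenius norm at most $C(q\sigma^2+q^2\sigma^4)$. This settles the case $q\sigma^2\to0$.

Now let $s=8$ and fix $J$. Replacing $\phi$ by $\phi^J$ changes \eqref{eq:Xi} by a matrix with expected squared Frobenius norm at most $C4^{-J}$. Let $\xi=\U\phi^J$ and $\Lambda=\E\xi\xi^\top$. Applying \eqref{eq:tails} to unit projections of $\phi^J$ gives $\|\Lambda\|_\op\le C\sigma^2$. Since $q\sigma^2\le1$, we may sum Lemma~\ref{lem:clt}(a) over all entries, and also over the diagonal. This gives
\[
\big\|\U\{\phi^J(\phi^J)^\top\}-\xi\xi^\top+\Lambda\big\|_\Frob=o_p(1),\qquad
\|\xi\|^2=\tr\Lambda+\U\{(\phi^J)^\top\phi^J\}+o_p(1).
\]
The scalar series $(\phi^J)^\top\phi^J$ has bounded norm and no constant term, so its image under $\U$ is $O_p(\sigma)$. Hence $\|\xi\|^2\le Cq\sigma^2+o_p(1)$.

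The truncated version of \eqref{eq:Xi} thus has operator norm at most $C\sqrt{q\sigma^2}+o_p(1)$, with $C$ independent of $J$. For small $c_1$, this is below $c/8$ with probability tending to one. Therefore $\limsup\Pr(\|\Xi\|_\op>c/4)\le C4^{-J}$. Let $J\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ci}}
Condition on a pilot for which $\widehat x$ is separating and $\beta:=\widehat b^\top w\ge\sqrt{c/2}$. Such pilots have probability tending to one. Let $\delta=\sum_{k\ge1}\delta_k$ be as in \eqref{eq:V}, and put $\psi(H)=\widehat b^\top\{w(H)-w\}$. Both series have bounded norm. In particular, $V_n=\Var(\U\delta)\le C\sigma^2$.

Let $y=(\theta\beta,\beta^2)$ for a weight, and $y=(\theta\beta^2,\beta^2)$ for the correlation. Then $\varphi(y)=\theta$, and $\varphi$ has bounded first and second derivatives near $y$. Consider the series
\[
F(H)=\sum_{i=1}^2\partial_i\varphi(y)\{f_i(\Sigma+H)-y_i\}.
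\]
By Lemma~\ref{lem:expansion}, up to a series of norm $C\sigma^4$,
\[
F=\delta+\frac{\delta\psi}\beta-\frac{\theta\psi^2}{2\beta^2}\quad\text{for a weight},\qquad
F=\delta+\frac{\delta(2\beta\psi+\psi^2)}{\beta^2}\quad\text{for the correlation}.
\]
Every term after $\delta$ is a product of two scalar series without constant term. So \eqref{eq:tails} gives $\|\U F-\U\delta\|_2\le C\sigma^2$. It also gives $\widehat y-y=O_p(\sigma)$. A Taylor expansion of $\varphi$ now yields
\begin{equation}\label{eq:master}
\widehat\theta-\theta=\U\delta+O_p(\sigma^2).
\end{equation}
Given the pilot, this step uses only four moments.

The statistic $\widehat\Gamma(f_i,f_j)$ is unchanged when constants are subtracted from $f_i$ and $f_j$. Lemma~\ref{lem:clt}(b) therefore shows that it equals $\Cov(Uf_i,Uf_j)+o_p(\sigma^2)$. These covariances are $O(\sigma^2)$, and $\nabla\varphi(\widehat y)-\nabla\varphi(y)=o_p(1)$. Hence
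\[
\widehat V=\Var(\U F)+o_p(\sigma^2)=V_n+o_p(\sigma^2).
\]

By Lemma~\ref{lem:clt}(c) and \eqref{eq:master}, every subsequence has a further subsequence along which $(\widehat\theta-\theta)/\sigma\rightsquigarrow N(0,\gamma^2)$ and $\widehat V/\sigma^2\to\gamma^2$ in probability. The pilot affects $\U\delta$ only through an independent sign, which does not change this limit. If $\liminf V_n/\sigma^2>0$, then $\gamma>0$ and Slutsky's theorem gives the normal limit. In general, studentizing by $(\widehat V+\eta\sigma^2)^{1/2}$ gives a centered normal limit with variance $\gamma^2/(\gamma^2+\eta)<1$. This proves the last claim. \qed

\subsection{Proof of Proposition~\ref{prop:linear}}
The pilot has $q\sigma^2\to0$, so Lemma~\ref{lem:anchor} and \eqref{eq:master} apply with $s=4$. In the paired design, $\U\delta_1=n^{-1}\sum_ig(Z_i)$. The last statement of Lemma~\ref{lem:variance} gives $\|\U\delta-\U\delta_1\|_2\le C\sqrt{D_X}/n$. The first claim follows from \eqref{eq:small}.

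Lemma~A.9 of \citet{TranLi} shows that $\|B_W(S)-B_W(\Sigma)\|_*\le C\|S-\Sigma\|_\op$ on a fixed neighborhood of $\Sigma$, for the locally oriented directions. Here $\|\cdot\|_*$ is the nuclear norm. The Gaussian pilot covariance is consistent in operator norm because $d=o(n_0)$. By Lemma~\ref{lem:anchor}, its orientation agrees with that of $w$ with probability tending to one. Thus $\|\widehat B_W-B_W(\Sigma)\|_*=o_p(1)$.

For a fixed symmetric matrix $G$, the variable $\tr(G\Delta_W)$ is centered, with variance
\[
\frac{N_W}{n(n+N_W)}\Var(W^\top GW)\le\frac{K^4\|G\|_*^2}n .
\]
Apply this conditionally on the pilot, with $G=\widehat B_W-B_W(\Sigma)$. \qed

\subsection{Proof of Theorem~\ref{thm:regression}}
We may take $r$ small enough that $\|I-c(\Sigma+H)\|_{(r)}\le1-c^2+4cr\le1-\kappa$. The same bound holds for the $X$ block. The Neumann series then shows that $\theta(\Sigma+H)$ has bounded norm, and that it differs from $f(\Sigma+H)$ by a series of norm at most $C\sigma^4$.

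Lemmas~\ref{lem:variance} and~\ref{lem:clt} do not use the eigengap. The first gives both mean square bounds, because $D_X\le d+\sqrt n$ and $\sigma^2\le2/n$. Parts (b) and (c) of the second give $\widehat\Gamma(f,f)=V_n+o_p(1/n)$ and the normal limit. \qed

\subsection{Computation}\label{app:compute}
Each scalar polynomial used above expands into at most $C^m$ words in the blocks of $S$, with explicit coefficients of size at most $C^m$. Note that $C^m=n^{O(1)}$. Fix such a word $W$, of length $k\le4m$.

Color the observations independently and uniformly with $k$ colors. In the sum defining $UW$, keep only the tuples with distinct colors, and multiply by $k^k/k!\le e^k$. Given the data, the result is unbiased for $UW$. It can be computed with $2^k\operatorname{poly}(n,n_X,d)$ arithmetic operations, by extending the word one letter at a time and storing one vector for each set of colors already used.

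For a fixed coloring, each Hoeffding component of $UW$ is multiplied by a number in $[0,e^k]$. Indeed, the fraction of ways to complete a given set of observations to a tuple with distinct colors does not depend on the positions of those observations in the word. By orthogonality and \eqref{eq:tails}, the second moment is at most
\[
e^{2k}\,\E|UW|^2\le Ce^{2k}\|W(\Sigma+H)\|_{(r)}^2\le C^k .
\]
Averaging over $n^{O(1)}$ colorings therefore approximates each required statistic within $n^{-10}$ in $L^2$. An error of this size changes none of the preceding bounds.

\section{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use Le Cam's method with a standard second moment calculation. If two hypotheses, possibly mixtures, have total variation distance at most $1/2$ and targets separated by $t$, then the minimax risk is at least $t^2/16$. A $\chi^2$ divergence of at most one suffices for the distance condition.

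By symmetry, take the first coordinate $u_1$ of $u$. Let $e_i$ and $e_i'$ be the coordinate vectors of the two views. Consider Gaussian laws with identity marginals and
\[
\Sigma_{XY}=\tfrac14e_1e_1'^\top+\rho\,\xi\zeta^\top,\qquad0\le\rho\le\tfrac12,
\]
where $\xi\perp e_1$ and $\zeta$ are unit vectors. In each case below, $\lambda_1\le\sqrt5/4$ and $\lambda_1^2-\lambda_2^2\ge1/16$, so Assumption~\ref{ass} holds. The unpaired data have the same law in all these models and can be ignored.

\emph{The term $1/n$.} If $\zeta=e_1'$, then
\begin{equation}\label{eq:targets}
\lambda_1=(1/16+\rho^2)^{1/2},\qquad|u_1|=1/(4\lambda_1).
\end{equation}
Take $\xi=e_2$, and compare $\rho=1/4$ with $\rho=1/4+c'/\sqrt n$ for a small absolute constant $c'$. The Kullback--Leibler divergence between the samples is $O(c'^2)$. Both targets change by order $n^{-1/2}$.

\emph{Mixtures.} Let $P_0$ be the law with $\rho=0$, and let $\Omega$ be its precision matrix. Suppose that $P_1,P_2$ are centered Gaussian laws whose covariances differ from that of $P_0$ by $G_1,G_2$, with $\|G_i\|_\op\le1/2$. Gaussian integration gives
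\[
\int\frac{dP_1\,dP_2}{dP_0}=\det(I-\Omega G_1\Omega G_2)^{-1/2}.
\]
For parameters $(\xi,\zeta)$ and $(\widetilde\xi,\widetilde\zeta)$, this equals $(1-t)^{-1}$, where
\[
t=\rho^2(\xi^\top\widetilde\xi)(\zeta^\top\Omega_Y\widetilde\zeta),\qquad|t|\le1/2 .
\]
A mixture over $(\xi,\zeta)$ therefore has $1+\chi^2\le\E e^{2n|t|}$ relative to $P_0^n$, with the expectation taken over two independent draws.

Let $\xi$ have independent uniform entries $\pm(p-1)^{-1/2}$ in coordinates $2,\dots,p$. Then $A=\sqrt{p-1}\,\xi^\top\widetilde\xi$ is a normalized Rademacher sum, so $\E e^{A^2/4}\le\sqrt2$.

\emph{The term $p/n^2$.} Take $\zeta=e_1'$ and $\rho^2=\min(1/4,c'\sqrt p/n)$. Then
\[
2n|t|\le4c'|A|\le16c'^2+A^2/4,
\]
so $\chi^2\le1$ for small $c'$. By \eqref{eq:targets}, both targets differ from their values under $P_0$ by order $\rho^2$. Together with the first step, this proves the bound $c_2\min(1,\sigma^2)$.

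\emph{The case $pq\ge4n^2$.} If $q=1$, the previous bound is already a constant. If $q\ge2$, take $\rho=1/2$, and draw $\zeta$ independently with uniform entries $\pm(q-1)^{-1/2}$ in coordinates $2,\dots,q$. Put $B=\sqrt{q-1}\,\zeta^\top\widetilde\zeta$. Then
\[
2n|t|\le\frac{n|AB|}{\sqrt{pq}}\le\frac{A^2+B^2}4,
\]
so $\chi^2\le1$. Under this mixture $(\lambda_1,|u_1|)=(1/2,0)$, whereas under $P_0$ it equals $(1/4,1)$. The risk is therefore bounded below by a constant.
\end{proof}

\end{document}
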